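\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof}:\ }{\hfill$\square$\vskip 0.23cm}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ii}[2]{[\![#1,#2]\!]}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Sensitivity of $p$-dispersion to the units of a 2D PF]{Quasi-polynomial sensitivity of $p$-dispersion problems to the units of a planar Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two objectives of a 2D Pareto Front (PF) rarely share a unit, yet $p$-dispersion problems combine them in one distance. We study the optimal selection of $p$ points among $n$ when one objective is multiplied by a factor $\lambda>0$. The distance is a Minkowski distance with a fixed rational exponent $m>1$, for instance the Euclidean one.
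For Max-min $p$-dispersion, $O(n^4)$ selections contain an optimum for every $\lambda$. For Max-Sum-Neighbor and Max-Sum-min $p$-dispersion, the number of selections needed in the worst case is $n^{\Theta(\log p)}$ when $32\le p\le\sqrt n$. For Max-Sum-Neighbor and fixed $p$, the exponent is $\log_2p$ up to an additive constant.
For both sum variants, the worst loss of a given selection over all $\lambda$ can be computed with $\beta$ bits in $(N+\beta)^{O(\log p)}$ time, $N$ being the input size. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(\log p)$.
In a convex or concave PF, on the other hand, Max-Sum-Neighbor needs at most $(p-2)(n-p)+1$ selections.
\end{abstract}

\maketitle

\section{Introduction}

A bi-objective optimization problem may oppose a cost in euros to a delay in hours. Its Pareto Front (PF) is often too large to be shown, so that $p$ of its $n$ points have to be chosen. Dupin \cite{Dup} proposed to choose them with $p$-dispersion. He proved that three variants are polynomial in a two-dimensional (2D) PF: Max-min, Max-Sum-min, and the Max-Sum-Neighbor variant that he introduced for this setting.

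These problems need a distance, hence an exchange rate between euros and hours. Pareto dominance does not provide one. Counting the delay in minutes leaves the efficient solutions and their order unchanged, but it may change the selected points. Normalizing the objectives only picks one rate among others. This paper asks how much the selection depends on this choice. Firstly, how many different selections can be obtained by changing the units? Secondly, once an optimal selection is computed, how hard is it to tell whether it is optimal in all units?

We answer both questions for the three variants, with Minkowski distances of fixed rational exponent $m>1$. Both answers are polynomial for Max-min. For the two sum variants, both are quasi-polynomial in the worst case, with an exponent of order $\log p$. The lower bound on the number of selections is unconditional, and the one on the running time assumes the Exponential Time Hypothesis (ETH). The PFs that give these bounds are almost straight. Yet for Max-Sum-Neighbor in a convex or concave PF, the selected points move monotonically with the exchange rate.

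Section 2 defines the problems and Section 3 situates the results. Section 4 gathers the tools. Upper bounds are proven in Section 5, convex PFs are treated in Section 6, and lower bounds are proven in Section 7. Sections 8 and 9 discuss the scope of the results and the questions left open.

\section{Problem statement}

We write $\ii ab=[a,b]\cap\mathbb Z$ and $t^+=\max(t,0)$. A 2D PF is a set $E=\{x_1,\dots,x_n\}$ with $x_i=(a_i,b_i)$, $a_1<\dots<a_n$ and $b_1>\dots>b_n$. It is \emph{convex} (resp.\ \emph{concave}) if the polygonal line through its points is the graph of a convex (resp.\ concave) function.

A rational number $m>1$ is fixed, and constants may depend on it. Distances are not raised to a power: this is the case $\alpha=1$ of \cite{Dup}. Multiplying both objectives by the same factor does not affect the optima. A change of units thus amounts to multiplying the second objective by some $\lambda>0$. Let $w=\lambda^m/(1+\lambda^m)$, which ranges over $(0,1)$. Up to the common factor $(1+\lambda^m)^{1/m}$, the Minkowski distances are
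\begin{equation}\label{dist}
d_{ij}(w)=\big((1-w)|a_i-a_j|^m+w|b_i-b_j|^m\big)^{1/m}.
\end{equation}

A \emph{selection} $S$ is given by $p\ge2$ indexes $i_1<\dots<i_p$. Its \emph{edges} join consecutive selected points, and have lengths $g_k=d_{i_k,i_{k+1}}(w)$. By \cite[Lemma 3 and Definition 1]{Dup}, the Max-min (Mm), Max-Sum-Neighbor (MSN) and Max-Sum-min (MSm) variants maximize
\begin{gather*}
f^{Mm}_w(S)=\min_k g_k,\qquad f^{MSN}_w(S)=\sum_{k=1}^{p-1}g_k,\\
f^{MSm}_w(S)=g_1+\sum_{k=1}^{p-2}\min(g_k,g_{k+1})+g_{p-1}.
\end{gather*}
Every optimal selection for MSN contains $x_1$ and $x_n$ \cite[Proposition 2]{Dup}. We omit the superscript when the variant is clear.

\begin{definition}
For a given variant, the \emph{cover number} $\Cov(E,p)$ is the least size of a family of selections that contains an optimal one for every $w\in(0,1)$. The \emph{regret} of a selection $S$ is
\[
\Reg(S)=\sup_{0<w<1}\ \frac{\max_{S'}f_w(S')-f_w(S)}{d_{1n}(w)}.
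\]
\end{definition}

Neither quantity depends on the units in which $E$ is given. The regret is zero exactly when $S$ is optimal in all units. In algorithmic statements, coordinates are rational and $N$ is the size of the input in bits. No polynomial algorithm is known to compare sums of radicals exactly. We therefore ask for the regret \emph{with $\beta$ bits}, that is, up to an additive error $2^{-\beta}$.

\section{Related works}

\subsection{Selecting points in PFs}
The standard dispersion variants are compared in \cite{EN}, and one-dimensional cases are solved in \cite{RRT}. In a 2D PF, the dynamic programming (DP) algorithms of \cite{Dup} solve Mm, MSN and MSm in $O(pn\log n)$, $O(pn^2)$ and $O(pn^3)$ time. Later works treat Max-min dispersion in convex position \cite{TW}, axioms and complexity of selection measures \cite{BW}, and Riesz energy in $\ell_1$ staircases through a Monge property \cite{Emm}. These algorithms work with one given distance. For hypervolume subset selection \cite{Kuhn}, our questions are trivial, since a change of units that also applies to the reference point multiplies all areas by the same factor. To our knowledge, they have not been studied for dispersion.

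\subsection{Parametric optimization}
The closest results concern shortest paths whose arc weights are affine in a parameter. With $n$ vertices, the optimal value has $n^{O(\log n)}$ pieces \cite{Gus}. This bound extends to polynomial weights of fixed degree \cite{GR} and yields quasi-polynomial algorithms \cite{NKBM}. Section 5 follows its proof. A lower bound $n^{\Omega(\log n)}$ is due to Carstensen \cite{Car}. It was simplified by Mulmuley and Shah \cite{MS}, and extended to planar graphs by Gajjar and Radhakrishnan \cite{GR}.

These lower bounds choose the arcs and their weights freely. In a PF, no arc can be forbidden, and $2n$ coordinates determine all the weights for all $w$. Lemma \ref{gray} borrows from \cite{Car,MS,GR} the idea of a recursion that joins a structure to its mirror image. It is arranged so that consecutive layers interact only through a product, which is what the geometry can realize.

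In economics, Tian \cite{Tian} showed that the optimal cut-offs of an interval division move up with the underlying distribution. Section 6 adapts this idea, with the lattice argument of Topkis \cite{Top} and a partial integration as in \cite{QS}.

\subsection{Summary of contributions and relations to state of the art}
Table \ref{tab} lists the results. The main ones are the lower bounds of Theorems \ref{count} and \ref{hard}. They rest on two geometric constructions, Propositions \ref{simMSN} and \ref{simMSm}. These show that any chain of variables coupled by products, with arbitrary quadratic costs in $w$, is simulated by a single PF over the whole range of units.

\begin{table}[ht]
\caption{Worst-case results for fixed rational $m>1$. The lower bounds on $\Cov$ are for $32\le p\le\sqrt n$. The lower bounds on time assume ETH.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
problem & fixed units \cite{Dup} & $\Cov(E,p)$ & time for $\Reg$\\
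\hline
Mm & $O(pn\log n)$ & $O(n^4)$ & $(N+\beta)^{O(1)}$\\
MSN & $O(pn^2)$ & $n^{\Theta(\log p)}$ & $(N+\beta)^{\Theta(\log p)}$\\
MSm & $O(pn^3)$ & $n^{\Theta(\log p)}$ & $(N+\beta)^{\Theta(\log p)}$\\
MSN, convex or concave & $O(pn^2)$ & $O(pn)$ & --\\
\hline
\end{tabular}
\end{table}

\section{Intermediate results}

\subsection{Distances and objective functions}

\begin{lemma}\label{zeros}
A linear combination of $s$ functions $d_{ij}$ is identically zero or has at most $s-1$ zeros in $(0,1)$.
\end{lemma}

\begin{pf}
Let $\mu=w/(1-w)$. Up to a positive factor, the combination is $\sum_lc_l(\mu+t_l)^\rho$ with $t_l>0$ and $\rho=1/m$. After merging terms, the $t_l$ are distinct and the $c_l$ are nonzero. We use the classical induction on the number of terms, for all non-integer $\rho$. One term has no zero. Otherwise, divide by $(\mu+t_1)^\rho$ and differentiate. This gives
\[
\rho(\mu+t_1)^{-\rho-1}\sum_{l\ge2}c_l(t_1-t_l)(\mu+t_l)^{\rho-1},
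\]
which has one term less. Rolle's theorem concludes.
\end{pf}

\begin{lemma}\label{hinge}
Every selection satisfies
\[
f^{MSm}_w=f^{MSN}_w+g_1-\sum_{k=1}^{p-2}(g_k-g_{k+1})^+
\quad\text{and}\quad f^{MSm}_w\le f^{MSN}_w+\min_kg_k .
\]
\end{lemma}

\begin{pf}
The identity follows from $\min(g_k,g_{k+1})=g_k-(g_k-g_{k+1})^+$. For the inequality, let $g_j$ be the smallest length. Bound $\min(g_k,g_{k+1})$ by $g_{k+1}$ if $k<j$ and by $g_k$ if $k\ge j$.
\end{pf}

To describe almost straight PFs, we use \emph{sheared coordinates}: $(a,y)$ stands for the point $(a,-a-y)$. An edge has a \emph{width} $h>0$, the increase of $a$, and a \emph{rise} $v$, the increase of $y$. Its \emph{slope} is $v/h$. Points with distinct abscissas form a 2D PF if the slopes between consecutive points lie in $(-1,1)$. Let $\kappa(w)=(m-1)w(1-w)/2$.

\begin{lemma}\label{expand}
An edge of width $h$ and slope $\theta\in[-\frac12,\frac12]$ has length
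\[
h+wh\theta+\kappa(w)\,h\,\psi_w(\theta),\qquad
\psi_w(\theta)=\sum_{i=0}^2q_i(w)\,\theta^{i+2}+O(|\theta|^5).
\]
Here $q_0=1$, and $q_i$ is a rational polynomial of degree exactly $i$. The expansion is uniform in $w\in(0,1)$ and may be differentiated twice in $\theta$.
\end{lemma}

\begin{pf}
The length is $h\varphi(\theta)$ with $\varphi(\theta)=(1-w+w(1+\theta)^m)^{1/m}$. We have $\varphi(0)=1$, $\varphi'(0)=w$ and $\varphi''=\kappa(w)\psi_w''$, where $\psi_w(0)=\psi_w'(0)=0$ and
\[
\psi_w''(\theta)=2(1+\theta)^{m-2}\big(1-w+w(1+\theta)^m\big)^{1/m-2}.
\]
This function is smooth in $(w,\theta)\in[0,1]\times[-\frac12,\frac12]$. Its Taylor expansion gives $q_1=(m-2-(2m-1)w)/3$, and a quadratic $q_2$ with leading coefficient $(2m-1)(3m-1)/12$.
\end{pf}

We call $h\psi_w(\theta)$ the \emph{gain} of the edge. Let $\Gamma_w(S)$ be the total gain of the edges of $S$. If $S$ contains $x_1$ and $x_n$, and if $H$ and $Y$ are the width and the rise from $x_1$ to $x_n$, then
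\begin{equation}\label{gain}
f^{MSN}_w(S)=H+wY+\kappa(w)\Gamma_w(S).
\end{equation}

\subsection{Chain problems}

\begin{definition}
A \emph{chain problem} with $K$ layers is the minimization of
\[
Q(z,w)=\sum_{k=1}^KU_k(z_k,w)+\sum_{k=2}^KJ_kz_{k-1}z_k
\]
over $z\in Z_1\times\dots\times Z_K$. The $Z_k$ are finite nonempty sets of integers, and the $J_k$ are nonzero rationals. For each $z\in Z_k$, $U_k(z,\cdot)$ is an arbitrary rational polynomial of degree at most $2$.
\end{definition}

\begin{lemma}\label{normal}
Let $Q$ be a chain problem and let $h_1,\dots,h_{K+1}$ be positive integers. In polynomial time, one can multiply each variable by a nonzero integer and find an integer $C\ge1$ such that, in the new variables,
\begin{equation}\label{G}
-C\,Q(z,w)=G(z,w):=\sum_{k=1}^KV_k(z_k,w)+\sum_{k=1}^{K+1}\frac{(z_k-z_{k-1})^2}{h_k}.
\end{equation}
Here $z_0=z_{K+1}=0$, and each $V_k(z,\cdot)$ is a rational polynomial of degree at most $2$.
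\end{lemma}

\begin{pf}
With multipliers $c_k$, the products agree if $c_{k-1}c_k=Ch_kJ_k/2$. Solve these equations in rationals for $C=1$ and $c_1=1$. Then multiply the $c_k$ by a common denominator $D$ and take $C=D^2$. The squares are absorbed in the $V_k$.
\end{pf}

We now build a chain with $2^r$ layers, indexed by the subsets of $\ii1r$ in reflected Gray code order. For $r=0$, the list is $(\emptyset)$. The list for $r+1$ is the list for $r$, followed by the same list reversed, with $r+1$ added to each set. A vector $z=(z_I)$ is \emph{affine with digits} $t_1,\dots,t_r$ if $z_I=z_\emptyset+\sum_{j\in I}t_j$ for all $I$.

\begin{lemma}\label{gray}
Let $R\ge1$ be an integer and $B=100R$. In time polynomial in $2^r$ and $\log B$, one can compute a linear form $\ell$ and a quadratic form $P$ in $z$, with rational coefficients, such that:
\begin{enumerate}
\item[(i)] $\ell^2+P$ contains only squares and products of consecutive coordinates, and each of these products has a negative coefficient;
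\item[(ii)] if $z$ is affine, then $P(z)=0$ and $\ell(z)=\sum_{j=1}^rB^{-j}t_j$;
\item[(iii)] if $z$ has coordinates in $\ii0R$ and is not affine, then $P(z)\ge B^{-2r}$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $\bar z$ be the last coordinate of $z$, and set $t_0=0$. We prove more by induction on $r$: for any rationals $b,c$ with $|b|,|c|\le3B^{-r-1}$, the lemma holds with
\begin{equation}\label{ind}
\ell(z)=\sum_{j=1}^rB^{-j}t_j+b\,t_r+c\,\bar z
\end{equation}
in (ii). For $r=0$, take $\ell=cz_\emptyset$ and $P=0$.

Consider level $r+1$, with $|b|,|c|\le3B^{-r-2}$. Split $z$ into $z'_I=z_I$ and $z''_I=z_{I\cup\{r+1\}}$, for $I\subseteq\ii1r$. The coordinates $\bar z'$ and $\bar z''$ are the two middle ones of $z$. Let
\[
c'=-2(B^{-r-1}+b),\qquad c''=2c-c'.
\]
Then $c'<0<c''$ and $|c'|,|c''|\le3B^{-r-1}$. Let $\ell',P'$ be the forms in $z'$ for the parameters $(-c,c')$, and let $\ell'',P''$ be the forms in $z''$ for $(-c,c'')$. With $e=c'\bar z'-c''\bar z''$, define
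\[
\ell=\frac{\ell'+\ell''}2,\qquad P=\frac{P'+P''}2+\frac{(\ell'-\ell'')^2-e^2}4 .
\]
We have $\ell^2+P=\frac12(\ell'^2+P')+\frac12(\ell''^2+P'')-\frac14e^2$. The new product $\bar z'\bar z''$ has coefficient $c'c''/2<0$, which proves (i).

If $z$ is affine, its halves are affine with the same digits. Thus $\ell'-\ell''=e$ and $P=0$. Moreover $\bar z''=\bar z+t_r$ and $\bar z'=\bar z''-t_{r+1}$, so that
\[
\tfrac12(c'\bar z'+c''\bar z'')=c\bar z+ct_r+(B^{-r-1}+b)t_{r+1}.
\]
This gives (\ref{ind}) at level $r+1$.

For (iii), note that $|e|\le6RB^{-r-1}=0.06B^{-r}$. If one half is not affine, then $P\ge\frac12B^{-2r}-\frac14e^2\ge B^{-2r-2}$. Otherwise the halves have different digits $t'$ and $t''$, which lie in $\ii{-R}R$. Let $j\le r$ be the first index where they differ. Then $\ell'-\ell''=D+e$ with
\[
|D|\ge B^{-j}-\frac{2R}{B-1}B^{-j}-6RB^{-r-2}\ge0.9B^{-r}.
\]
Hence $P=D(D+2e)/4\ge0.17B^{-2r}\ge B^{-2r-2}$.

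The lemma is the case $b=c=0$. The recursion makes $O(2^r)$ calls, on numbers of $O(r\log B)$ bits.
\end{pf}

By (i), for $r\ge1$ and any nonempty sets $Z_I\subseteq\ii0R$, the function
\begin{equation}\label{Q}
Q(z,w)=(w-\ell(z))^2+P(z)=w^2-2w\ell(z)+(\ell^2+P)(z)
\end{equation}
defines a chain problem, and all its $J_k$ are negative.

\section{Quasi-polynomially many selections suffice in a 2D PF}

MSN is a longest path problem with $p-1$ arcs from $x_1$ to $x_n$, where the arc $(x_i,x_j)$, $i<j$, has weight $d_{ij}(w)$. MSm is a longest path problem with $p$ arcs in a graph on the pairs $i<j$, a source and a sink. The arcs from the source to $(i,j)$ and from $(i,j)$ to the sink have weight $d_{ij}$. The arc from $(i,j)$ to $(j,k)$ has weight $\min(d_{ij},d_{jk})$.

Algorithm 1 solves such problems for all $w$ in an interval. A \emph{piece} of its output is a subinterval together with a path that is optimal on it.

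\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: longest paths with $q$ arcs from $u$ to $v$, for all $w$}\\
\hline
\textsc{Envelope}$(u,v,q)$\\
\quad \textbf{if} $q=1$: \textbf{return} the weight of the arc $(u,v)$, or $-\infty$ if there is none\\
\quad \textbf{for} each vertex $t$:\\
\qquad $F_t:=$ \textsc{Envelope}$(u,t,\lceil q/2\rceil)$ $+$ \textsc{Envelope}$(t,v,\lfloor q/2\rfloor)$\\
\quad \textbf{end for}\\
\quad \textbf{return} the upper envelope of the $F_t$, with one path per piece\\
\hline
\end{tabular}
\end{center}

\begin{prop}\label{env}
Consider an acyclic graph with $\nu$ vertices and continuous arc weights. Suppose that the weights of two paths with at most $p$ arcs are identical or agree at no more than $s\ge1$ points. For $q\le p$, Algorithm 1 returns at most $(2s\nu^3)^{\lceil\log_2q\rceil}$ pieces. If $s$ and $p$ are fixed, it returns at most $\nu^{\lceil\log_2q\rceil+o(1)}$ pieces.
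\end{prop}

\begin{pf}
Suppose that each recursive call returns at most $A$ pieces. The breakpoints of all the $F_t$ define at most $2\nu A$ intervals. On each one, the envelope involves at most $\nu$ paths and has at most $s\nu^2$ pieces. This gives the first bound by induction.

The output is also the upper envelope of at most $2\nu A$ path weights, each defined on the whole interval. For fixed $s$, the envelope of $M$ continuous functions that pairwise agree at no more than $s$ points has $M^{1+o(1)}$ pieces \cite{SA}. This gives the second bound.
\end{pf}

\begin{theorem}\label{upper}
Let $E$ be a 2D PF with $n$ points.
For Mm, $\Cov(E,p)=O(n^4)$, and the regret of a selection is computable with $\beta$ bits in $(N+\beta)^{O(1)}$ time.
For MSN and MSm, $\Cov(E,p)\le n^{O(\log p)}$, and the regret is computable with $\beta$ bits in $(N+\beta)^{O(\log p)}$ time.
For MSN and fixed $p$, $\Cov(E,p)\le n^{\lceil\log_2p\rceil+o(1)}$.
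\end{theorem}

\begin{pf}
For MSN, Lemma \ref{zeros} allows us to apply Proposition \ref{env} with $\nu=n$ and $s=2p$. The functions $d_{ij}^m$ are affine in $w$, so $(0,1)$ splits into $O(n^4)$ intervals on which the order of the distances is constant. On each interval, one selection is optimal for Mm. For MSm, each arc weight is there a single distance, and Proposition \ref{env} applies with $\nu=O(n^2)$ and $s=2p$. The ends of the intervals are covered by continuity.

To compute the regret, rescale both objectives to $[0,1]$, so that $d_{1n}(w)=1$. Let $\beta'=\beta+\lceil\log_2p\rceil+5$. We approximate $t^{1/m}$ on $[0,1]$ within $2^{-\beta'}$ by a piecewise polynomial with rational coefficients. Use $0$ for $t\le2^{-\lceil m\beta'\rceil}$. On each remaining interval $[2^{-i-1},2^{-i}]$, use $O(\beta')$ rounded terms of the binomial series at $2^{-i}$. Substitute this approximation in (\ref{dist}), after rounding $|a_i-a_j|^m$ and $|b_i-b_j|^m$ down to $\lceil m\beta'\rceil$ bits. Each distance changes by at most $2^{1-\beta'}$, and the regret by at most $2^{-\beta-3}$.

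Split $(0,1)$ into polynomially many intervals on which the approximate distances are polynomials in a constant order. On each interval, an optimum for Mm is found by a bottleneck DP. For MSN and MSm, run Algorithm 1, with $s=O(\beta')$. Then, on each piece, maximize the difference between the optimal value and the value of $S$. All breakpoints and critical points are roots of rational polynomials of polynomial size. Isolating them, comparing them and evaluating at them takes polynomial time per operation \cite{BPR}.
\end{pf}

\section{$p$-dispersion-MSN is monotone in a convex 2D PF}

In this section $E$ is convex, selections contain $x_1$ and $x_n$, and $f_\lambda$ is the MSN value when the second objective is multiplied by $\lambda$. Selections are ordered by comparing their indexes componentwise. We write $S\wedge T$ and $S\vee T$ for the componentwise minimum and maximum.

For $i<j<k<l$, the segments $[x_i,x_k]$ and $[x_j,x_l]$ meet. The triangle inequality gives $d_{ik}+d_{jl}\ge d_{il}+d_{jk}$. Applying this to the $k$-th edges of $S$ and $T$ whenever they are nested, we get
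\begin{equation}\label{super}
f_\lambda(S\wedge T)+f_\lambda(S\vee T)\ge f_\lambda(S)+f_\lambda(T).
\end{equation}

\begin{prop}\label{dom}
Let $S$ be optimal for $\lambda$. If $\lambda'>\lambda$ and $U\le S$, or if $\lambda'<\lambda$ and $U\ge S$, then $f_{\lambda'}(U)\le f_{\lambda'}(S)$.
\end{prop}

\begin{pf}
Exchanging the objectives reverses the order of the points and inverts $\lambda$. It is thus enough to treat the first case.

Suppose that the $k$-th edge of $S$ increases $a$ by $h_k$ and decreases $b$ by $h_k\theta_k$. By Taylor's formula, its length is
\begin{gather*}
h_k(1+\lambda^m\theta_k^m)^{1/m}=h_k+\int_0^\infty\omega_\lambda(t)\,h_k(\theta_k-t)^+\,dt,\\
\text{where}\quad\omega_\lambda(t)=(m-1)\lambda^mt^{m-2}(1+\lambda^mt^m)^{1/m-2}.
\end{gather*}
The $\theta_k$ are nonincreasing, so $\sum_kh_k(\theta_k-t)^+$ is the largest prefix sum of the numbers $h_k(\theta_k-t)$. Therefore
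\[
f_\lambda(S)=a_n-a_1+\int_0^\infty\omega_\lambda H_S,\qquad
H_S(t)=\max_{i\in S}\big(b_1-b_i-t(a_i-a_1)\big).
\]
This formula holds for a set of any size containing $x_1$ and $x_n$. The maximizing index does not increase with $t$, and $H_S-H_U$ has compact support in $(0,\infty)$.

We claim that $\Phi(\sigma)=\int_0^\sigma\omega_\lambda(H_S-H_U)$ is nonnegative for all $\sigma$. It is zero for small $\sigma$, and it equals $f_\lambda(S)-f_\lambda(U)\ge0$ for large $\sigma$. Suppose that its minimum is negative, and let $\sigma$ be the smallest minimizer. Just to the left of $\sigma$, the function $H_S-H_U$ is affine and negative, and it vanishes at $\sigma$. Its slope is thus positive.

Write $S=(s_1,\dots,s_p)$ and $U=(u_1,\dots,u_p)$, and let $s_i$ and $u_j$ be the maximizing indexes just to the left of $\sigma$. The slope is $a_{u_j}-a_{s_i}$. Hence $s_i<u_j\le s_j$ and $i<j$. The set $W=\{s_1,\dots,s_i,u_j,\dots,u_p\}$ has at most $p$ elements. It satisfies $H_W\ge H_U$ on $(0,\sigma]$ and $H_W\ge H_S$ on $[\sigma,\infty)$. Completing $W$ to $p$ points does not decrease $H_W$. We get $f_\lambda(W)-f_\lambda(S)\ge-\Phi(\sigma)>0$, a contradiction.

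Finally, $g=\omega_{\lambda'}/\omega_\lambda$ is positive and decreasing, since $\lambda'>\lambda$ and $1/m-2<0$. For large $\sigma$, integration by parts gives
\[
f_{\lambda'}(S)-f_{\lambda'}(U)=\int_0^\sigma g\,\Phi'=g(\sigma)\Phi(\sigma)-\int_0^\sigma g'\,\Phi\ge0 .
\]
\end{pf}

\begin{theorem}\label{convex}
For MSN in a convex or concave 2D PF, $\Cov(E,p)\le(p-2)(n-p)+1$. Moreover, the values of $\lambda$ for which a given selection is optimal form an interval.
\end{theorem}

\begin{pf}
The map $x\mapsto-x$ preserves distances and turns a concave PF into a convex one, so let $E$ be convex. By (\ref{super}), for each $\lambda$ there is a greatest optimal selection $S_\lambda$. Let $\lambda<\lambda'$. Proposition \ref{dom} gives $f_{\lambda'}(S_\lambda\wedge S_{\lambda'})\le f_{\lambda'}(S_\lambda)$. By (\ref{super}), $S_\lambda\vee S_{\lambda'}$ is then optimal for $\lambda'$, hence $S_\lambda\le S_{\lambda'}$. Each of the $p-2$ inner indexes can increase at most $n-p$ times, which proves the bound.

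Let $S$ be optimal for $\lambda_1$ and $\lambda_2$, let $\lambda_1<\lambda<\lambda_2$, and let $T$ be a selection. By Proposition \ref{dom}, both $f_\lambda(S\wedge T)$ and $f_\lambda(S\vee T)$ are at most $f_\lambda(S)$. Then (\ref{super}) gives $f_\lambda(T)\le f_\lambda(S)$.
\end{pf}

\section{$p$-dispersion-MSN and MSm are quasi-polynomially sensitive in a 2D PF}

\begin{definition}
Fix a variant and $p$. A 2D PF \emph{simulates} a chain problem $Q$ with error $\delta$ if there are distinct selections $S(z)$, a rational $T>0$ and a function $c$ such that, for all $w\in(0,1)$:
\begin{enumerate}
\item[(a)] every optimal selection is of the form $S(z)$;
\item[(b)] $\big|f_w(S(z))-c(w)+T\kappa(w)Q(z,w)\big|\le T\kappa(w)\delta$ for all $z$.
\end{enumerate}
\end{definition}

In particular, if $Q(z,w)+2\delta<Q(z',w)$ for all $z'\ne z$, then $S(z)$ is the unique optimum at $w$.

Both constructions start from the form (\ref{G}), and use sheared coordinates and the constants $(e_1,e_2,e_3)=(1,-1,2)$. Let $M$ be an integer that bounds $p$, $1/\delta$, and the absolute values of the elements of the $Z_k$ and of the coefficients of the $V_k$. Below, $O(\tau^i)$ denotes a quantity bounded by $M^{c_0}\tau^i$, uniformly in $w$, where $c_0$ depends only on $m$. We take $\tau=M^{-c_1}$ for a large enough integer constant $c_1$. All coordinates then have polynomial size. The notation $c(w)$ stands for functions that do not depend on the selection.

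\subsection{Simulation with MSN}
A zigzag forces one visit to each layer, and its long edges produce the products $z_{k-1}z_k$. Each value of a variable is a tiny comb, whose three teeth produce the three coefficients of its cost.

\begin{prop}\label{simMSN}
Given a chain problem, a rational $\delta>0$ and $p\ge4K+2$, one can build a 2D PF with at most $p+4\sum_k|Z_k|$ points that simulates it for MSN with error $\delta$. The time is polynomial in $p$ and in the size of the data.
\end{prop}

\begin{pf}
\emph{Construction.} Apply Lemma \ref{normal} with all $h_k=1$. Let $k^*=p-3K-1\ge K+1$, and let $O_k=(k,\tau^5(k\bmod2))$ for $k\in\ii0{k^*}$. For $k=0$ and for $k>K$, \emph{cluster} $k$ is the single point $O_k$. For $k\in\ii1K$, cluster $k$ consists of one \emph{comb} for each $z\in Z_k$, defined as follows. Write $V_k(z,\cdot)=\sum_{i=0}^2A_iq_i$, and solve the Vandermonde system
\[
\sum_{j=1}^3\gamma_j(\tau e_j)^i=\tau^{14}A_i\qquad(i=0,1,2).
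\]
Its solution satisfies $\gamma_j=O(\tau^{12})$. The comb is a polygonal line with four vertices that starts at $O_k+(\tau^2z,0)$. Its $j$-th edge has slope $\tau e_j$ and width $(\tau^{11}+\gamma_j)/(\tau e_j)^2$.

A comb has width $O(\tau^9)$ and height $O(\tau^{10})$. The combs thus follow one another without overlap, all slopes are $O(\tau)$, and the points form a 2D PF. By Lemma \ref{expand}, the three edges of a comb have total gain
\begin{equation}\label{comb}
\sum_{j=1}^3(\tau^{11}+\gamma_j)\frac{\psi_w(\tau e_j)}{(\tau e_j)^2}=c(w)+\tau^{14}V_k(z,w)+O(\tau^{15}).
\end{equation}
Let $S(z)$ consist of the single points and of the comb of $z_k$ in each cluster $k\in\ii1K$. It has $p$ points.

\emph{Optimal selections.} By (\ref{gain}), they maximize the gain among the selections that contain $x_1$ and $x_n$. An edge of width $h$ and rise $v$ has gain $(v^2/h)(1+O(v/h))$. There are three kinds of edges.
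\begin{itemize}
\item An edge between two clusters has gain at most $\tau^{10}+O(\tau^{12})$, with equality if the clusters are consecutive.
\item An edge inside a comb has gain at most $\tau^{11}+O(\tau^{12})$, with equality if its ends are consecutive. Indeed, if it spans the edges $j\in I$ of the comb, the coefficient of $\tau^{11}$ is $(\sum_Ie_j^{-1})^2/\sum_Ie_j^{-2}$. This is $1$ for a singleton, and $0$, $1/5$, $1/9$ for $I=\{1,2\}$, $\{2,3\}$, $\{1,2,3\}$.
\item An edge between two combs of one cluster has gain $O(\tau^{18})$.
\end{itemize}
Hence $S(z)$ has gain $k^*\tau^{10}+3K\tau^{11}+O(\tau^{12})$. A selection that misses a cluster has gain at most $(k^*-1)\tau^{10}+O(\tau^{11})$, and is not optimal. A selection that meets all clusters has $4K$ points in combs. If it meets $K'$ combs, it has $4K-K'$ edges inside combs. If $K'>K$, its gain is at most $k^*\tau^{10}+(3K-1)\tau^{11}+O(\tau^{12})$, and it is not optimal. If $K'=K$, it is some $S(z)$. This proves (a).

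\emph{Value of $S(z)$.} Let $D_k=z_k-z_{k-1}$, with $z_k=0$ outside $\ii1K$. The edge from cluster $k-1$ to cluster $k$ has width $1+\tau^2D_k+O(\tau^9)$ and rise $\pm\tau^5+O(\tau^{10})$. Its gain is
\[
\tau^{10}-\tau^{12}D_k+\tau^{14}D_k^2+O(\tau^{15}).
\]
The $D_k$ sum to zero. With (\ref{comb}), we get $\Gamma_w(S(z))=c(w)+\tau^{14}G(z,w)+O(\tau^{15})$. This proves (b) with $T=C\tau^{14}$.
\end{pf}

\subsection{Simulation with MSm}
Combs cannot be used for MSm, which penalizes close points. We use instead the identity of Lemma \ref{hinge}. It penalizes any decrease between consecutive lengths, and this allows us to copy a variable across a fixed point.

\begin{prop}\label{simMSm}
Proposition \ref{simMSN} also holds for MSm, provided that $p\ge7K+3$.
\end{prop}

\begin{pf}
\emph{Construction.} Apply Lemma \ref{normal} with $h_k=4k-2$. We first draw a polygonal line, the \emph{skeleton}, made of parts numbered $s=1,2,\dots$. For $k\in\ii1K$ and $j\in\ii13$, part $h_k+j$ is a \emph{ramp} of slope $\theta_j=\tau^2e_j$. A ramp with number $s$ consists of two collinear edges, of widths $s-\tau^7/4$ and $s+\tau^7/4$ in this order. Every other part $s$ is a single edge of slope $0$ and width $s$. The skeleton stops when it has $p$ vertices. As $p\ge7K+3$, it contains part $h_{K+1}$.

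Let $P_{k,0},\dots,P_{k,3}$ be the ends of the three ramps of layer $k$. We replace $P_{k,j}$ by the cluster of the points $P_{k,j}+(u_j,v_j)$, one for each $z\in Z_k$, defined as follows. Let
\[
u_j=(-1)^{j+1}\tau^7z,\qquad\sigma_j=u_j-u_{j-1}.
\]
Write $V_k(z,\cdot)-\sum_{j=1}^3 2z^2/(h_k+j)=\sum_{i=0}^2A_iq_i$, and let $\xi_1,\xi_2,\xi_3$ solve
\begin{equation}\label{sys}
\sum_{j=1}^3\Big(\sigma_j\theta_j^{i+2}+(i+2)\,\xi_j\theta_j^{i+1}\Big)=\tau^{16}A_i\qquad(i=0,1,2).
\end{equation}
Equation $i$ says that $\sum_j\xi_je_j^{i+1}$ equals a given number of size $O(\tau^9)$. The matrix $(e_j^{i+1})$ is invertible, so $\xi_j=O(\tau^9)$. Set
\[
v_0=-\tau^8z,\qquad v_j=v_{j-1}+\theta_j\sigma_j+\xi_j .
\]
Then $v_j=-\tau^8z+O(\tau^9)$ for all $j$. Every other vertex of the skeleton is a cluster with one point. There are $p$ clusters. All slopes are $O(\tau)$, so the points form a 2D PF.

Consider a selection with one point per cluster. Let $z_{k,j}$ be the value chosen at $P_{k,j}$, and let
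\[
\Delta_{k,j}=(-1)^{j+1}(z_{k,j}-z_{k,j-1})\in\mathbb Z .
\]
The selections $S(z)$ are those with $z_{k,j}=z_k$ for all $j$, that is, with all $\Delta_{k,j}=0$.

\emph{Lengths.} An edge of part $s$ has length $s+O(\tau^2)$. Lengths thus increase from one part to the next, and $g_1=1$. On ramp $(k,j)$, the widths of the two edges differ by $\tau^7(\frac12+\Delta_{k,j})$ and their rises differ by $O(\tau^8)$. Near these edges, the partial derivatives of the length in the width and in the rise are $1+O(\tau^2)$ and $O(1)$. The second length minus the first is therefore $\tau^7(\frac12+\Delta_{k,j})+O(\tau^8)$. By Lemma \ref{hinge} and (\ref{gain}),
\begin{equation}\label{val}
f^{MSm}_w=1+H+wY+\kappa(w)\Gamma_w-\Pi,
\end{equation}
where $\Pi=0$ if all $\Delta_{k,j}\ge0$, and $\Pi\ge\tau^7/3$ otherwise.

\emph{Gains.} Take an edge of part $s$, with width $h$ and slope $\theta$ in the skeleton. Let $z^-$ and $z^+$ be the values chosen at its ends, with value $0$ at a vertex that was not replaced. In the selection, its width is $h+\sigma$ and its rise is $\theta(h+\sigma)+\xi$, where $\sigma=O(\tau^7)$ and $\xi=-\tau^8(z^+-z^-)+O(\tau^9)$. Since $\psi_w''=2+O(\tau^2)$ near $\theta$, Taylor's formula gives the gain
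\begin{equation}\label{edge}
(h+\sigma)\psi_w(\theta)+\xi\,\psi_w'(\theta)+\tau^{16}\frac{(z^+-z^-)^2}s+O(\tau^{17}).
\end{equation}
We have $\psi_w(0)=\psi_w'(0)=0$, $\psi_w(\theta_j)=O(\tau^4)$ and $\psi_w'(\theta_j)=2\tau^2e_j+O(\tau^4)$. The sign of $e_j$ is $(-1)^{j+1}$. Summing over the edges,
\begin{equation}\label{push}
\Gamma_w=c(w)-2\tau^{10}\sum_{k,j}|e_j|\,\Delta_{k,j}+O(\tau^{11}).
\end{equation}

\emph{Optimal selections.} If some $\Delta_{k,j}$ is negative, the penalty $\Pi\ge\tau^7/3$ exceeds the variation $O(\tau^{10})$ of $\kappa(w)\Gamma_w$. If all are nonnegative and one is positive, then $\Pi=0$, and by (\ref{push}) the gain is smaller than that of any $S(z)$. As $\kappa(w)>0$, the selection is not optimal in either case.

Any other selection has two points in one cluster. Its MSN value is at most $H+O(\tau)$, since all slopes are $O(\tau)$. By Lemma \ref{hinge}, its MSm value is also at most $H+O(\tau)$. By (\ref{val}), $S(z)$ has value $H+1+O(\tau)$. This proves (a).

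\emph{Value of $S(z)$.} Over the two edges of ramp $(k,j)$, the numbers $\sigma$ and $\xi$ of (\ref{edge}) sum exactly to $\sigma_j$ and $\xi_j$. By Lemma \ref{expand} and (\ref{sys}),
\[
\sum_{j=1}^3\big(\sigma_j\psi_w(\theta_j)+\xi_j\psi_w'(\theta_j)\big)=\tau^{16}\sum_{i=0}^2A_iq_i(w)+O(\tau^{17}).
\]
The square terms of (\ref{edge}) add $\tau^{16}\sum_j2z_k^2/(h_k+j)$. The ramps of layer $k$ thus have gain $c(w)+\tau^{16}V_k(z_k,w)+O(\tau^{17})$. Part $h_k$ has gain $\tau^{16}(z_k-z_{k-1})^2/h_k+O(\tau^{17})$, and the other parts have gain $0$. Hence $\Gamma_w(S(z))=c(w)+\tau^{16}G(z,w)+O(\tau^{17})$. With (\ref{val}), this proves (b) with $T=C\tau^{16}$.
\end{pf}

\subsection{Lower bounds}

\begin{theorem}\label{count}
Let $p\ge32$, $r=\lfloor\log_2p\rfloor-3$ and $n\ge2pr$. For each of MSN and MSm, there is a 2D PF with at most $n$ points in which $\lfloor n/(pr)\rfloor^r$ different selections are each the unique optimum for some $\lambda$.

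Hence the largest cover number of a PF with at most $n$ points is $n^{\Theta(\log p)}$ for $32\le p\le\sqrt n$. For MSN and fixed $p\ge32$, it lies between $\Omega(n^{\lfloor\log_2p\rfloor-3})$ and $n^{\lceil\log_2p\rceil+o(1)}$.
\end{theorem}

\begin{pf}
Let $q=\lfloor n/(pr)\rfloor\ge2$, $R=rq$ and $K=2^r\ge4$, so that $p\ge8K\ge7K+3$. Take the chain problem (\ref{Q}) with $Z_\emptyset=\{0\}$ and $Z_I=\ii0R$ for $I\ne\emptyset$. Simulate it with error $\delta=B^{-2r}/4$. The PF has at most $p+4K(R+1)\le pR\le n$ points.

Each of the $q^r$ digit vectors in $\ii1q^r$ defines a feasible affine vector $z$. At $w=\ell(z)\in(0,1)$, we have $Q(z,w)=0$. A feasible $z'$ that is not affine has $Q(z',w)\ge B^{-2r}$. A feasible affine $z'\ne z$ has different digits, which lie in $\ii0R$. Then
\[
|\ell(z')-\ell(z)|\ge B^{-r}\Big(1-\frac R{B-1}\Big)\ge0.9B^{-r}.
\]
In both cases $Q(z',w)>2\delta$, so $S(z)$ is the unique optimum at $w$. The upper bounds are those of Theorem \ref{upper}.
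\end{pf}

We use the following result of \cite{CHKX}. Under ETH, for no computable function $g$ can one decide in $g(r)\nu^{o(r)}$ time whether a graph with $\nu$ vertices has a clique of size $r$.

\begin{theorem}\label{hard}
Consider MSN or MSm. Under ETH, for no computable function $g$ can one distinguish $\Reg(S)=0$ from $\Reg(S)\ge2^{-\beta}$ in $g(p)(N+\beta)^{o(\log p)}$ time. This holds even if $S$ is known to be the unique optimum for $\lambda=1$.
\end{theorem}

\begin{pf}
Consider a graph on $\ii1\nu$ with at least one edge, and let $r\ge2$. We use the classical Sidon code $\chi(i)=i+3\nu i^2$. The sum $\chi(i)+\chi(i')$ determines $i+i'$ and $i^2+i'^2$, hence $\{i,i'\}$. Let $R=4r\nu^3$, and take the chain problem (\ref{Q}) with
\begin{gather*}
Z_\emptyset=\{0\},\qquad Z_{\{j\}}=\{\chi(i):i\in\ii1\nu\},\\
Z_{\{j,j'\}}=\{\chi(i)+\chi(i'):ii'\text{ is an edge}\},\qquad Z_I=\ii0R\ \text{ for }|I|\ge3.
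\end{gather*}
The feasible affine vectors are exactly those whose digits are the codes of the vertices of a clique of size $r$. They satisfy $1/B\le\ell(z)\le1/99$.

We add a reference solution whose cost does not depend on $w$. Since all $J_k$ are negative, we can write
\[
Q(z,w)=\sum_kU_k'(z_k,w)+\sum_{k\ge2}\tfrac12|J_k|(z_k-z_{k-1})^2 .
\]
Add one value $L>R$ to every layer, with $U'_1(L,\cdot)=B^{-2r}/2$ and $U'_k(L,\cdot)=0$ for $k>1$. The vector $z^\circ=(L,\dots,L)$ has cost $B^{-2r}/2$. A vector that mixes $L$ with other values has two consecutive coordinates that differ by at least $L-R$. For a large enough $L$ of polynomial bit size, its cost is at least $1$ for all $w\in(0,1)$.

Simulate this chain problem with $p=2^{r+3}$ and $\delta=B^{-2r}/8$, and let $S=S(z^\circ)$. At $w=1/2$, every $z\ne z^\circ$ has cost at least $B^{-2r}$, so $S$ is the unique optimum for $\lambda=1$. If the graph has no clique of size $r$, the same holds at every $w$ by Lemma \ref{gray}(iii), and $\Reg(S)=0$.

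If there is such a clique, its affine vector $z$ has cost $0$ at $w=\ell(z)$. Then
\[
f_w(S(z))-f_w(S)\ge T\kappa(w)B^{-2r}/4,\qquad\kappa(w)\ge\frac{m-1}{4B}.
\]
Since $d_{1n}(w)\le2H$, we get $\Reg(S)\ge2^{-\beta}$ for an explicit $\beta$ polynomial in the size of the chain problem.

The construction time, $N$ and $\beta$ are all $(2^r\nu)^{O(1)}$. An algorithm as in the statement would thus detect a clique of size $r$ in $g'(r)\nu^{o(r)}$ time, for a computable $g'$.
\end{pf}

\section{Discussions}

\subsection{An intermediate complexity}
Consider the problem of Theorem \ref{hard}, with $\beta$ given in unary. It is not polynomial under ETH. By Theorem \ref{upper}, it is neither $\mathcal{NP}$-hard nor co-$\mathcal{NP}$-hard, unless all of $\mathcal{NP}$ is solvable in quasi-polynomial time. Yet for each fixed unit, one DP of \cite{Dup} finds an optimum.

\subsection{Shape of the PF}
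In Section 7, $\tau$ can be decreased at will. All chords of the hard PFs then have a direction arbitrarily close to that of one line. Being almost straight is thus no protection, whereas convexity is one for MSN. By Theorem \ref{convex}, optimality in a convex or concave PF over a range $[\lambda_1,\lambda_2]$ is decided by solving the problem at its two ends.

\subsection{Exact and approximate optimality}
The lower bounds concern exact optimality, and the regrets in Theorem \ref{hard} are very small. This cannot be avoided. With both objectives rescaled to $[0,1]$, we have $|d_{ij}(w)-d_{ij}(w')|\le|w-w'|^{1/m}$. Solving the problem on a grid of $O((p/\varepsilon)^m)$ values of $w$ therefore gives the regret within $\varepsilon$. A coarse sensitivity analysis is polynomial. Under ETH, a dependence on $\log(1/\varepsilon)$ in place of $1/\varepsilon$ requires an exponent that is not $o(\log p)$.

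\section{Conclusion and perspectives}

Three dispersion variants that are all polynomial in a 2D PF react differently to a change of units. With a Minkowski distance of fixed rational exponent $m>1$, Max-min $p$-dispersion is covered by polynomially many selections. Max-Sum-Neighbor and Max-Sum-min $p$-dispersion may need $n^{\Theta(\log p)}$ selections for $32\le p\le\sqrt n$. Under ETH, an exponent $o(\log p)$ is also impossible for testing whether their optimum depends on the units. For Max-Sum-Neighbor in a convex or concave PF, $O(pn)$ selections suffice.

Several questions remain open. For Max-Sum-min and fixed $p$, the proofs place the exponent of the cover number between $\log_2p-O(1)$ and $2\log_2p+O(1)$, and we do not know whether convexity helps. The bound $O(n^4)$ for Max-min is probably not tight. Lastly, the Chebyshev distance, powers $\alpha\ne1$ of the distance, and the Max-Sum and Max-min-Sum variants are not covered here.

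\end{document}
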